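\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Rh}{\widehat{\mathcal{R}}_n}
\newcommand{\Lh}{\widehat{\mathcal{L}}_n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Finite free position and averaged principal minors]
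{On finite free position and averaged principal minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Arizmendi, Lehner and Rosenmann
that the diagonal and the principally balanced complex $n\times n$ matrices
are each other's finite free complements, for the additive and for the
multiplicative convolution. If $D$ is diagonal and $B$ is arbitrary, then
$\chi_{D+B}$ (resp.\ $\chi_{DB}$) has a natural expansion in the principal
minors of $B$. The convolution $\chi_D\boxplus\chi_B$ (resp.\
$\chi_D\boxtimes\chi_B$) is the same expansion with each minor replaced by
the mean of the principal minors of its order. Necessity and sufficiency of
principal balance are thus obtained in a single step. The scalar and
triangular complementary pairs are recovered as well.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

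The additive and multiplicative finite free convolutions $\boxplus$ and
$\boxtimes$ originate in the work of Walsh \cite{Walsh22} and Szeg\H{o}
\cite{Szego22} on the zeros of polynomials. Marcus, Spielman and Srivastava
\cite{MSS22} recognized them as the expected characteristic polynomials of
sums and products of randomly rotated matrices, and on this basis Marcus
\cite{Marcus21} built a finite counterpart of free probability.

Two matrices are in finite free position (FFP) when no rotation is needed,
in the sense that $\chi_{A+B}=\chi_A\boxplus\chi_B$ (resp.\
$\chi_{AB}=\chi_A\boxtimes\chi_B$). The main theorem of Arizmendi, Lehner and
Rosenmann \cite[Theorem~4.7]{ALR} says that a complex square matrix is in
additive FFP with all diagonal matrices exactly when it is principally
balanced, that is, when its principal minors depend only on their order; and
that it is in additive FFP with all principally balanced matrices exactly
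when it is diagonal. They derive from it similar statements for scalar and
triangular matrices, and they prove the multiplicative versions of all these
results. Ueda \cite{Ueda26} has recently applied the theorem to maximal
abelian $*$-subalgebras.

The proof in \cite{ALR}, which is the only one known to us, has three parts.
For diagonal $D$ and principally balanced $B$, the polynomials $\chi_{D+B}$
and $\chi_D\boxplus\chi_B$ are expanded in powers of $x$, and their
coefficients are matched by a double count and a computation with factorials.
The converse is a separate argument, in which some entries of $D$ are sent to
infinity and two limits are evaluated. Finally, non-diagonal matrices are
excluded by a test against matrix units.

Here we replace the first two parts by one identity. The point is not to
expand in powers of $x$, but to keep the factors $x-d_i$ of $\chi_D$ intact
and to treat them as independent variables. The product rule then gives, for
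$D=\diag(d_1,\dots,d_n)$ and \emph{every} matrix $B$,
\[
\chi_{D+B}(x)-\chi_D(x)\boxplus\chi_B(x)
=\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}\bigl(\det B_S-m_{|S|}\bigr)
\prod_{i\notin S}(x-d_i),
\]
where $m_k$ is the mean of the principal minors $\det B_S$ of order $k$.
Each minor has a monomial of its own, so the right-hand side vanishes
identically if and only if $B$ is principally balanced. Neither the double
count nor the limits are needed.

The ingredients have precedents. Writing a convolution as a symmetric
multiaffine function of the roots of one of the polynomials is the classical
device behind the theorems of Walsh and Szeg\H{o}; Sinclair
\cite{Sinclair26} gives a recent multiaffine treatment of both convolutions.
The multiplicative version of the identity is the computation that opens the
proof in \cite[Section~6.4]{ALR}, carried out without assuming that $B$ is
balanced, so in that case the saving lies in the converse. For normal $B$, a
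form of this multiplicative identity is \cite[Lemma~4.5]{Ueda26}. The test
against matrix units and the passage to the scalar and triangular pairs
follow \cite{ALR}. All of this is proved below, and no result is taken from
these sources without proof.

Section~\ref{sec:add} contains the definitions for the additive convolution.

In Section~\ref{sec:pairs} we prove the identity and the main theorem
(Theorem~\ref{thm:main}), and then deduce the scalar and triangular pairs.

In Section~\ref{sec:mult} we run the same argument for the multiplicative
convolution.

\section{Additive finite free position}
\label{sec:add}

Throughout, $n\ge1$ is fixed, $[n]=\{1,\dots,n\}$, $\Mn=\CC^{n\times n}$ and
$\chi_A(x)=\det(xI-A)$.

\begin{definition}
For complex polynomials $p(x)=\sum_{k=0}^n a_kx^{n-k}$ and
$q(x)=\sum_{k=0}^n b_kx^{n-k}$, the \textbf{additive convolution} is
\begin{equation}
\label{eq:add}
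p(x)\boxplus q(x)
=\sum_{i+k\le n}\frac{(n-i)!\,(n-k)!}{n!\,(n-i-k)!}\,a_ib_k\,x^{n-i-k}
=\sum_{k=0}^n\frac{b_k}{\binom nk}\,\frac{p^{(k)}(x)}{k!}.
\end{equation}
\end{definition}

Both forms are standard. The second turns into the first when $p$ is
differentiated term by term.

\begin{definition}
We say that $A,B\in\Mn$ are in \textbf{additive FFP} if
$\chi_{A+B}=\chi_A\boxplus\chi_B$. The \textbf{additive complement}
$\mathcal V^{\boxplus}$ of a set $\mathcal V\subseteq\Mn$ consists of the
matrices that are in additive FFP with every member of $\mathcal V$. We call
$(\mathcal V,\mathcal W)$ an \textbf{additive complementary pair} if
$\mathcal V^{\boxplus}=\mathcal W$ and $\mathcal W^{\boxplus}=\mathcal V$.
\end{definition}

\begin{remarks}
\label{rem:basic}
\leavevmode
\begin{enumerate}
\item The first form in \eqref{eq:add} is symmetric in $p$ and $q$. Hence
additive FFP is a symmetric relation, and
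$\mathcal W\subseteq\mathcal V^{\boxplus}$ is equivalent to
$\mathcal V\subseteq\mathcal W^{\boxplus}$.
\item Passing to complements reverses inclusions.
\end{enumerate}
\end{remarks}

\section{Additive complementary pairs}
\label{sec:pairs}

We begin with the test that detects off-diagonal entries, which is due to
Arizmendi, Lehner and Rosenmann \cite[Lemma~4.1]{ALR}. Let $E_{kl}$ be the
matrix unit whose nonzero entry is in row $k$ and column $l$.

\begin{lemma}
\label{lem:unit}
If $k\ne l$ and $A=(a_{ij})\in\Mn$ is in additive FFP with $E_{kl}$, then
$a_{lk}=0$.
\end{lemma}

\begin{proof}
We have $\chi_{A+E_{kl}}=\chi_A\boxplus x^n=\chi_A$, so $A+E_{kl}$ and $A$
have the same eigenvalues with the same multiplicities. As $E_{kl}^2=0$,
\[
0=\Tr\bigl((A+E_{kl})^2\bigr)-\Tr(A^2)=2\Tr(AE_{kl})=2a_{lk}.\qedhere
\]
\end{proof}

\subsection{Diagonal and principally balanced matrices}

For $B\in\Mn$ and $S\subseteq[n]$, let $B_S$ be the submatrix with rows and
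columns in $S$, with the convention $\det B_\emptyset=1$. The mean of the
principal minors of order $k$ is
\[
m_k=m_k(B)=\binom nk^{-1}\sum_{|S|=k}\det B_S .
\]

\begin{definition}
A matrix $B\in\Mn$ is \textbf{principally balanced} if $\det B_S$ depends
only on $|S|$, or equivalently, if $\det B_S=m_{|S|}$ for all
$S\subseteq[n]$. We write $\Bn$ for the set of these matrices and $\Dn$ for
the set of diagonal matrices.
\end{definition}

Huang and Oeding \cite{HO17} study the same class under the name of matrices
with symmetrized principal minors.

For $Z=\diag(z_1,\dots,z_n)$ we have the familiar expansion
\begin{equation}
\label{eq:rows}
\det(Z-B)=\sum_{S\subseteq[n]}(-1)^{|S|}\det B_S\prod_{i\notin S}z_i .
\end{equation}
It expresses the linearity of the determinant in each row: the term indexed
by $S$ takes the rows in $S$ from $-B$ and the other rows from $Z$. The case
$Z=xI$ shows that the coefficient of $x^{n-k}$ in $\chi_B$ is
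\begin{equation}
\label{eq:bk}
b_k=(-1)^k\binom nk m_k .
\end{equation}

\begin{proposition}
\label{pr:add}
For every $D=\diag(d_1,\dots,d_n)$ and every $B\in\Mn$,
\begin{equation}
\label{eq:key}
\chi_{D+B}(x)-\chi_D(x)\boxplus\chi_B(x)
=\sum_{S\subseteq[n]}(-1)^{|S|}\bigl(\det B_S-m_{|S|}\bigr)
\prod_{i\notin S}(x-d_i).
\end{equation}
\end{proposition}

\begin{proof}
The product rule, applied to $\chi_D(x)=\prod_i(x-d_i)$, gives
$\chi_D^{(k)}(x)/k!=\sum_{|S|=k}\prod_{i\notin S}(x-d_i)$. So, by
\eqref{eq:add} and \eqref{eq:bk},
\[
\chi_D(x)\boxplus\chi_B(x)
=\sum_{S\subseteq[n]}(-1)^{|S|}\,m_{|S|}\prod_{i\notin S}(x-d_i).
\]
Subtract this from \eqref{eq:rows} with $Z=xI-D$.
\end{proof}

\begin{theorem}
\label{thm:main}
The pair $(\Dn,\Bn)$ is an additive complementary pair.
\end{theorem}

\begin{proof}
As $x$ and $D$ vary, the vector with coordinates $z_i=x-d_i$ ranges over all
of $\CC^n$, and the products in \eqref{eq:key} are distinct monomials in the
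$z_i$. Hence \eqref{eq:key} vanishes for all $x$ and $D$ if and only if
$\det B_S=m_{|S|}$ for all $S$. This says that $\Dn^{\boxplus}=\Bn$.

By symmetry, $\Dn\subseteq\Bn^{\boxplus}$. For $k\ne l$ the matrix $E_{kl}$
is strictly triangular, so its principal minors of positive order are zero
and it lies in $\Bn$. Lemma~\ref{lem:unit} therefore gives
$\Bn^{\boxplus}\subseteq\Dn$.
\end{proof}

\subsection{Scalar matrices}

Let $\Sn=\{cI:c\in\CC\}$.

\begin{theorem}
\label{thm:scalar}
The pair $(\Sn,\Mn)$ is an additive complementary pair.
\end{theorem}

\begin{proof}
For $D=cI$, the product in \eqref{eq:key} depends only on $|S|$. Since
\begin{equation}
\label{eq:mean}
\sum_{|S|=k}(\det B_S-m_k)=0\qquad(0\le k\le n),
\end{equation}
the right-hand side of \eqref{eq:key} is zero for every $B$. Thus
$\Sn^{\boxplus}=\Mn$, and by Theorem~\ref{thm:main},
\[
\Sn\subseteq\Mn^{\boxplus}\subseteq\Dn^{\boxplus}\cap\Bn^{\boxplus}
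=\Bn\cap\Dn=\Sn.\qedhere
\]
\end{proof}

\subsection{Triangular matrices}

Let $\Rn$ (resp.\ $\Ln$) be the set of upper (resp.\ lower) triangular
matrices, and let $\Rh$ (resp.\ $\Lh$) consist of those members whose
diagonal entries are all equal.

\begin{theorem}
\label{thm:triangular}
The pairs $(\Rn,\Rh)$ and $(\Ln,\Lh)$ are additive complementary pairs.
\end{theorem}

\begin{proof}
Let $T\in\Rn$, and let $C\in\Rh$ have diagonal entries $c$. Replacing $C$ by
$cI$ changes neither $\chi_C$ nor $\chi_{C+T}$, so $C$ and $T$ are in
additive FFP by Theorem~\ref{thm:scalar}. Thus $\Rn\subseteq\Rh^{\boxplus}$
and $\Rh\subseteq\Rn^{\boxplus}$.

The set $\Rh$ contains $E_{kl}$ for all $k<l$, so
$\Rh^{\boxplus}\subseteq\Rn$ by Lemma~\ref{lem:unit}. A principally balanced
matrix has equal diagonal entries, and therefore
\[
\Rn^{\boxplus}\subseteq\Rh^{\boxplus}\cap\Dn^{\boxplus}
=\Rn\cap\Bn\subseteq\Rh .
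\]
For lower triangular matrices, use $k>l$ in place of $k<l$.
\end{proof}

\subsection{Conclusion}

Since \eqref{eq:key} holds for all $B$, it carries some information beyond
Theorem~\ref{thm:main}.
\begin{enumerate}
\item Finitely many diagonal matrices suffice as tests. The right-hand side
of \eqref{eq:key} is affine in each $d_i$, so it vanishes for all $D$ once it
vanishes for $(d_1,\dots,d_n)\in\{0,1\}^n$. Hence a matrix that is in
additive FFP with every diagonal projection is principally balanced.
\item For a permutation $\sigma$ of $[n]$, put
$D_\sigma=\diag(d_{\sigma(1)},\dots,d_{\sigma(n)})$. The average of
$\prod_{i\notin S}(x-d_{\sigma(i)})$ over $\sigma$ depends only on $|S|$, so
\eqref{eq:key} and \eqref{eq:mean} give
\[
\chi_D\boxplus\chi_B=\frac1{n!}\sum_\sigma\chi_{D_\sigma+B}
\qquad(D\in\Dn,\ B\in\Mn).
\]
For diagonal $B$ this is the permutation formula of
\cite[Theorem~2.11]{MSS22}.
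\end{enumerate}

\section{Multiplicative finite free position}
\label{sec:mult}

\begin{definition}
With $p$ and $q$ as in \eqref{eq:add}, the \textbf{multiplicative
convolution} is
\begin{equation}
\label{eq:mult}
p(x)\boxtimes q(x)=\sum_{k=0}^n\frac{(-1)^k}{\binom nk}\,a_kb_k\,x^{n-k}.
\end{equation}
We say that $A,B\in\Mn$ are in \textbf{multiplicative FFP} if
$\chi_{AB}=\chi_A\boxtimes\chi_B$. The complement $\mathcal V^{\boxtimes}$
and \textbf{multiplicative complementary pairs} are defined from this
relation as in Section~\ref{sec:add}.
\end{definition}

Since $\boxtimes$ is commutative and $\chi_{AB}=\chi_{BA}$,
Remarks~\ref{rem:basic} remain valid. We need the counterparts of
Lemma~\ref{lem:unit} and Proposition~\ref{pr:add}.

\begin{lemma}
\label{lem:multunit}
If $k\ne l$ and $A=(a_{ij})\in\Mn$ is in multiplicative FFP with $E_{kl}$,
then $a_{lk}=0$.
\end{lemma}

\begin{proof}
We have $\chi_{AE_{kl}}=\chi_A\boxtimes x^n=x^n$, so $a_{lk}=\Tr(AE_{kl})=0$.
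\end{proof}

\begin{proposition}
\label{pr:mult}
For every $D=\diag(d_1,\dots,d_n)$ and every $B\in\Mn$,
\begin{equation}
\label{eq:multkey}
\chi_{DB}(x)-\chi_D(x)\boxtimes\chi_B(x)
=\sum_{S\subseteq[n]}(-1)^{|S|}\bigl(\det B_S-m_{|S|}\bigr)\,
x^{n-|S|}\prod_{i\in S}d_i .
\end{equation}
\end{proposition}

\begin{proof}
The coefficients of $\chi_D$ are $a_k=(-1)^k\sum_{|S|=k}\prod_{i\in S}d_i$.
So, by \eqref{eq:mult} and \eqref{eq:bk},
\[
\chi_D(x)\boxtimes\chi_B(x)
=\sum_{S\subseteq[n]}(-1)^{|S|}\,m_{|S|}\,x^{n-|S|}\prod_{i\in S}d_i .
\]
Subtract this from the expansion \eqref{eq:rows} of $\det(xI-DB)$, in which
$\det\bigl((DB)_S\bigr)=\det B_S\prod_{i\in S}d_i$.
\end{proof}

\begin{theorem}
\label{thm:mult}
The pairs $(\Dn,\Bn)$, $(\Sn,\Mn)$, $(\Rn,\Rh)$ and $(\Ln,\Lh)$ are
multiplicative complementary pairs.
\end{theorem}

\begin{proof}
The monomials $x^{n-|S|}\prod_{i\in S}d_i$ in \eqref{eq:multkey} are
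distinct, so $\Dn^{\boxtimes}=\Bn$. Hence $\Dn\subseteq\Bn^{\boxtimes}$, and
equality holds by Lemma~\ref{lem:multunit}, because $E_{kl}\in\Bn$ for
$k\ne l$.

For $D=cI$, the right-hand side of \eqref{eq:multkey} is zero by
\eqref{eq:mean}. Thus $\Sn^{\boxtimes}=\Mn$ and
$\Sn\subseteq\Mn^{\boxtimes}\subseteq\Dn^{\boxtimes}\cap\Bn^{\boxtimes}=\Sn$.

If $T\in\Rn$, and $C\in\Rh$ has diagonal entries $c$, then
$\chi_{CT}=\chi_{cT}=\chi_{cI}\boxtimes\chi_T=\chi_C\boxtimes\chi_T$.
Conversely, Lemma~\ref{lem:multunit} with $k<l$ gives
$\Rh^{\boxtimes}\subseteq\Rn$, and then
$\Rn^{\boxtimes}\subseteq\Rh^{\boxtimes}\cap\Dn^{\boxtimes}
\subseteq\Rn\cap\Bn\subseteq\Rh$. For lower triangular matrices, use $k>l$.
\end{proof}

\begin{example}
For $n=2$ and $B=(b_{ij})$, only $S=\{1\}$ and $S=\{2\}$ contribute. The
right-hand side of \eqref{eq:key} is $\frac12(d_1-d_2)(b_{22}-b_{11})$, and
that of \eqref{eq:multkey} is $x$ times this number. This agrees with the
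$2\times2$ criteria in \cite[Sections~2.1 and~6.1]{ALR} when one of the two
matrices is diagonal.
\end{example}

\end{document}
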